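# Conformal Normalization: Norm-Adaptive Maximum Inner Product Search (MIPS) with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-range partition speeds up locality sensitive hashing (LSH) for MIPS when few items have the maximum norm. Data-dependent hashing attains better exponents, but its bounds depend only on the maximum norm and carry a factor $n^{o(1)}$. We introduce Conformal-LSF, a tree of locality sensitive filters that renormalizes the items by an explicit Möbius transformation after every small Gaussian step. On worst-case data, it attains every interior point of the optimal data-dependent time–space trade-off with only polylogarithmic overhead. The same holds for Euclidean near neighbor search. Combining Conformal-LSF with a dyadic norm-range partition gives a MIPS index whose query complexity is an explicit function of the sorted norms, with no condition on their distribution. For every list of norms, we prove a lower bound for data-dependent filter trees that matches this function up to polylogarithmic factors.

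## 1 Introduction

In maximum inner product search (MIPS), a dataset $\mathcal S\subset\mathbb R^d$ of $n$ items is preprocessed so that, for a query $q$, one can quickly approximate
$$\arg\max_{x\in\mathcal S}q^\top x .$$
The problem arises whenever items are ranked by a linear score, as in recommendation. We study its usual approximate form: some item has inner product at least $S$ with the query, and an item with inner product at least $cS$ must be returned.

Shrivastava and Li [19] and Neyshabur and Srebro [17] obtained sublinear query time by dividing the items by the maximum norm $M$ and applying LSH. Yan et al. [21, 22] observed that most items can use a smaller divisor if the dataset is first partitioned by norm. The main theorem of [21] shows that this lowers the query complexity, provided that few sub-datasets retain the maximum norm.

Better exponents come from data-dependent hashing [2, 4, 6]. With space $n^{1+\rho(M)+o(1)}$, it answers queries in time $n^{\rho(M)+o(1)}$, where
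$$\rho(r)=\frac{r-S}{r+S-2cS}.\tag{1}$$
These algorithms recursively extract dense clusters and cut them into thin shells, which costs a factor $n^{o(1)}$. To our knowledge, no algorithm was known to reach these exponents on worst-case data with polylogarithmic overhead.

We improve both the index and the partition. The new index, Conformal-LSF, needs no clusters or shells. It applies a Möbius transformation computed from the weighted mean of the current items. The transformation favors some items and harms others, but these effects average out exactly, so the weights can compensate for them. As a result, the factor $n^{o(1)}$ becomes $\log^{O(1)}n$ at every interior point of the trade-off of [4] (Theorem 1 and Corollary 1). This is our main technical contribution.

For the partition, let $M_1\ge\dots\ge M_n$ be the norms. We cut at ranks $1,2,4,\dots$ and give all sub-datasets the same space. For any fixed $\theta>0$, one setting of Theorem 2 gives query time
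$$d\cdot\max\Big\{n^\theta,\ \max_{k:\,M_k\ge S}k^{\rho(M_k)}\Big\}\cdot\log^{O(1)}n .$$
Apart from the floor $n^\theta$, this is polynomially below the bound of [21] on every dataset. It is also polynomially below $n^{\rho(M)}$ when only $n^{1-\Omega(1)}$ norms exceed $(1-\Omega(1))M$.

When all norms are equal, our gain over [4] is the removal of the $o(1)$, and the leading exponent is the same. Theorem 3 shows that filter trees cannot do better, for this or any other list of norms.

**Notations.** $\|\cdot\|$ is the Euclidean norm, and queries have unit norm. Hidden constants, including powers of logarithms, depend only on a fixed $\theta\in(0,1/2]$. Time and space are counted in real arithmetic operations and real numbers. Queries are independent of the randomness of the index.

## 2 LSH based MIPS Algorithms

**Definition 1** ($(S,c)$-MIPS). Whenever some $x\in\mathcal S$ has $q^\top x\ge S$, return an item $y$ with $q^\top y\ge cS$, with probability at least $2/3$.

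**Definition 2** ($(s,t)$-spherical search). Let $X$ be a multiset of unit vectors and $-1\le t<s\le1$. Whenever some $x\in X$ has $q^\top x\ge s$, return an item $y$ with $q^\top y>t$, with probability at least $2/3$.

Repetition reduces the failure probability in the usual way. The difficulty of spherical search is measured by
$$\alpha=\frac{s-t}{1-t}.$$

### 2.1 Simple-LSH and Cross-LSH

The transformation of Simple-LSH [17] is
$$x\mapsto\big[x/M;\ \sqrt{1-\|x\|^2/M^2}\big],\qquad q\mapsto[q;\,0].\tag{2}$$
It reduces $(S,c)$-MIPS to spherical search with $s=S/M$ and $t=cS/M$. Cross-LSH, the best meta algorithm in [21], follows (2) with cross-polytope hashing. Its exponent is
$$\rho_{\rm CP}(M)=\frac{(M+cS)(M-S)}{(M+S)(M-cS)},$$
which increases with $M$.

### 2.2 Norm-range Partition

Yan et al. [21] cut the sorted items into $n^{a}$ equal parts and normalize each part by its own maximum norm. Let $\rho$ be the exponent of the meta algorithm on the whole dataset. Suppose that at most $n^{b}$ parts have exponent $\rho$ and the others have exponent at most $\rho^\star<\rho$. Their Theorem 2 gives query time $o(n^\rho\log n)$ when $0<a<\min\{\rho,\frac{\rho-\rho^\star}{1-\rho^\star}\}$ and $0<b<a\rho$. Huang et al. [13] also partition by norm.

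### 2.3 Data-dependent Hashing

Andoni, Laarhoven, Razenshteyn and Waingarten [4], extending [6], obtain query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}$ for spherical search whenever
$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}=\sqrt{1-\alpha^2}.\tag{3}$$
The point $\rho_q=\rho_u$ gives (1), as noted in [2]. See [9] for a recent account. Two lines of work go beyond hashing in regimes that we do not treat. McCauley [16] beats (3) at near-linear space by function inversion, and matrix multiplication helps with large batches of queries [3].

Several ingredients of our index have earlier sources. Gaussian filters and their arrangement in trees come from [4, 10], and cumulative thresholds along a branching walk appear in [1]. Pivots chosen with the help of the mean are used in [8], and multiplicative weights in [5]. Centering a spherical measure by a Möbius transformation is due to Hersch [12]; see [20] for an algorithmic use. Alternating small Gaussian tilts with recentering is the idea of Eldan's stochastic localization [11].

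## 3 Conformal-LSF

In this section we introduce the transformation, and then the index built on it.

### 3.1 The Transformation

Let a list of unit vectors have weights $W(x)>0$. Define
$$Z=\sum_xW(x),\quad \pi(x)=\frac{W(x)}Z,\quad \mu=\sum_x\pi(x)x,\quad V=1-\|\mu\|^2,\quad \Psi=Z\sqrt V .$$
An empty list has $\Psi=0$. If $V>0$, define for every unit vector $z$
$$\phi(z)=\frac{\sqrt V\,z-\mu+\dfrac{\mu^\top z}{1+\sqrt V}\,\mu}{1-\mu^\top z},\qquad \ell(z)=\frac{V}{1-\mu^\top z},$$
and put $\nu(x)=\pi(x)/\ell(x)$ for the items in the list.

**Lemma 1.** *Suppose $V>0$.*

*(a) For unit vectors $y,z$, we have $\|\phi(z)\|=1$, $0<\ell(z)\le2$, and*
$$1-\phi(y)^\top\phi(z)=\ell(z)\,\frac{1-y^\top z}{1-y^\top\mu}.$$

*(b) $\sum_x\nu(x)=1$, $\ \sum_x\nu(x)\phi(x)=0$, and $\sum_x\nu(x)\ell(x)=1$.*

*(c) If each $W(x)$ is multiplied by a number $p_x\ge0$, the new potential satisfies $\Psi'\le\Psi\sum_x\nu(x)p_x$.*

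*Proof.* (a) Choose coordinates with $\mu=(\mu_1,0)$, and write $z=(z_1,z')$. The numerator of $\phi(z)$ is $(z_1-\mu_1,\sqrt V z')$. Expanding gives
$$(1-\mu_1y_1)(1-\mu_1z_1)-(y_1-\mu_1)(z_1-\mu_1)-Vy'^\top z'=V(1-y^\top z).$$
This proves the identity, and $y=z$ gives $\|\phi(z)\|=1$. Also $\ell(z)\le V/(1-\|\mu\|)\le2$.

(b) We have $\nu(x)=\pi(x)(1-\mu^\top x)/V$, which sums to $1$. The numerator of $\phi$ is affine and vanishes at $\mu$, which gives the second claim. The third holds because $\nu\ell=\pi$.

(c) We may assume $Z'>0$. Since $\sqrt{VV'}\le1-\|\mu\|\|\mu'\|\le1-\mu^\top\mu'$,
$$Z'\sqrt{VV'}\le\sum_xW(x)p_x(1-\mu^\top x)=ZV\sum_x\nu(x)p_x .$$
Divide by $\sqrt V$. ∎

To interpret the lemma, let $q^\top x^\star\ge s$. If $q^\top\mu$ is noticeably above $t$, a sample from $\pi$ has a fair chance of answering the query. If $q^\top\mu\le t$, part (a) gives
$$\phi(q)^\top\phi(x^\star)\ge\alpha-(1-\alpha)\big(\ell(x^\star)-1\big).$$
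So the transformed data are centered, and the near pair has correlation at least $\alpha$ up to an error proportional to $\ell(x^\star)-1$. This error does not depend on the query, and it has mean zero under $\nu$. We can therefore offset it in the weights without increasing $\Psi$ to first order.

### 3.2 Index Building and Query Processing

Assume that
$$\theta\le\alpha\le1-\theta,\qquad \rho_q,\rho_u\ge\theta\ \text{ satisfy (3)},\qquad H\ge\max\Big\{2,\ \ln\frac{|X|}{\sqrt{1-t}}\Big\}.\tag{4}$$
If $H$ is bounded then so is $|X|$, and we scan the items. We may thus assume that $H$ is large in terms of $\theta$.

Appendix A fixes constants $\Lambda,\varepsilon,r_0,C_2$ that depend only on $\theta$. Put
$$K=\Big\lceil\frac{16\ln(2H)}{\theta\varepsilon}\Big\rceil,\qquad G=H+K\ln8+\ln\frac4\theta+r_0\le2H,\qquad m=\lceil G^2\rceil,$$
$$L_q=e^{\rho_qG+C_2K}=e^{\rho_qH}H^{O(1)},\qquad L_u=e^{\rho_uG+C_2K}=e^{\rho_uH}H^{O(1)} .$$
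Let $\beta=1-\alpha^2$, $u=\sqrt{\rho_q/\beta}$ and $v=\sqrt{\rho_u/\beta}$. Then (3) says $u+\alpha v=1$.

A tree has $K$ *stages* of $m$ steps each. A *plan* specifies for every stage $j$ a duration $\tau_j$, a correction $\delta_j$ and a branching rate $\lambda_j$, subject to
$$\tau_1=\varepsilon G,\qquad \tau_{j+1}\in\{\tau_j,\tau_j/2\},\qquad \delta_j=\pm\Lambda/\sqrt{\tau_j},\qquad \lambda_j=\pm\Lambda .$$
There are at most $8^K=H^{O(1)}$ plans. The steps of stage $j$ use
$$h_j=\frac{\tau_j}m,\quad u_j=u-\alpha\delta_j,\quad v_j=v+\delta_j,\quad a_j=v_j+\alpha u_j,\quad \kappa_j=(1-\alpha)v_j+\frac{\alpha}{1+\alpha}.$$
Set $N_0=e^{\theta G/4}$. Set $N_{i+1}=N_ie^{\lambda_jh_j}$ when the step from depth $i$ belongs to stage $j$.

**Algorithm 1** (Conformal-LSF: Index Building, one copy)

1. Draw a plan uniformly at random.
2. Create $\mathrm{Poisson}(N_0)$ roots. Each has list $X$, with $g(x)=W(x)=1$.
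3. At every node, store $\mu$ and a *pivot* drawn independently from $\pi$.
4. If the node has depth $i<Km$ and $V>0$, create $\mathrm{Poisson}(e^{\lambda_jh_j})$ children. Each stores an independent label $\omega\sim\mathcal N(0,h_jI_d)$.
5. In each child, using $\phi$ and $\ell$ of the parent, update every item of the parent's list by
$$g(x)\leftarrow g(x)\,e^{\phi(x)^\top\omega-h_j/2},\qquad W(x)\leftarrow W(x)\,e^{\phi(x)^\top\omega-h_j/2+\kappa_jh_j(\ell(x)-1)} .$$
Keep $x$ only if $g(x)\ge N_{i+1}/L_u$. Delete children with empty lists and recurse on the others.

**Algorithm 2** (Conformal-LSF: Query Processing, one copy)

1. Visit every root with score $f=1$.
2. At a visited node of depth $i$, return the pivot $y$ if $q^\top y>t$.
3. Otherwise, give each child the score $f\,e^{a_j\phi(q)^\top\omega-a_j^2h_j/2}$, where $\phi$ belongs to the parent and $\omega$ to the child. Visit the children whose scores are at least $N_{i+1}/L_q$.

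Given the plan, the list, weights and score of a node are determined by the labels on its path. For the analysis, we generate the labelled Poisson forest to full depth and regard the index as a subforest. The full forest has $N_i$ nodes at depth $i$ in expectation.

**Lemma 2.** *One copy has expected size and building time $O(Km\,d\,|X|L_u)$. Every query takes expected time $O(Km\,d\,L_q)$.*

*Proof.* Fix the plan, and set $f$ or $g(x)$ to zero where it is no longer defined. Since $\phi$ takes unit values, each update factor of $f$ and $g(x)$ has conditional mean $1$. Along any path, these quantities therefore have expectation at most $1$.

By Markov's inequality, the query visits at most $N_i\cdot L_q/N_i=L_q$ nodes of depth $i$ in expectation. Likewise, each item lies in at most $L_u$ lists of depth $i$ in expectation. Given its path, a node has $O(1)$ children in expectation, and each update costs $O(d)$. ∎

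Call a node a *hit* if $q^\top\mu\ge t+(1-t)/H$. At a hit, the items with $q^\top y>t$ have $\pi$-mass at least $1/H$.

A *guided walk* starts at a root. As a function of the labels drawn so far, it either stops or chooses a drift $b$ and draws the next label from $\mathcal N(h_jb,h_jI_d)$. Its likelihood ratio with respect to the labels of Algorithm 1 is $e^Y$, where
$$Y=\sum_{\text{steps}}\big(b^\top\omega-h_j\|b\|^2/2\big).$$

**Lemma 3.** *Let $x^\star\in X$ satisfy $q^\top x^\star\ge s$. There are a plan and a guided walk that, with probability at least $16^{-K}$, stops at a hit and satisfies*
$$x^\star\text{ is in the list},\qquad f\ge N_i/L_q,\qquad e^Y\le N_i\tag{5}$$
*at every depth $i$ on its path, including the last.*

The proof is in the supplementary material. The lemma leads to the following guarantee.

**Theorem 1.** *Under (4), $H^{O(1)}$ independent copies of Conformal-LSF solve $(s,t)$-spherical search. The expected size and building time are $d\,|X|\,e^{\rho_uH}H^{O(1)}$. The expected time of every query is $d\,e^{\rho_qH}H^{O(1)}$.*

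*Proof.* By Lemma 2, it suffices to show that one copy succeeds with probability $H^{-O(1)}$. We use the second moment method on trees, as in [15].

Condition on the plan of Lemma 3. Call a label sequence *successful* if the walk stops at its end, at a hit, with (5) holding throughout. No successful sequence is a proper prefix of another. In the full forest, let $\Sigma$ be the sum of $e^Y/N_i$ over the nodes with successful sequences, where $i$ is the depth of the node. By change of measure, $\mathbb E\Sigma=p$, where $p\ge16^{-K}$ is the success probability of the walk.

Expand $\Sigma^2$ over ordered pairs of nodes.

- Pairs of equal nodes contribute at most $p$ in expectation, since each term is at most $1$ by (5).
- Pairs under different roots contribute $p^2\le p$, since the number of roots is Poisson.
- Every other pair has a last common ancestor $o$, at some depth $i<Km$, and passes through two distinct children of $o$.

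For the last case, condition on the labels leading to $o$. Let $z_o$ be the expected part of $\Sigma$ strictly below $o$. The number of children is Poisson and their subtrees are independent, so the pairs that split at $o$ contribute $z_o^2$. If $z_o>0$, then (5) holds at $o$, and $z_o$ equals $e^{Y}/N_i$ times the conditional success probability of the walk. Hence $z_o\le1$ and $z_o^2\le z_o$. Each depth thus contributes at most $p$.

It follows that $\mathbb E\Sigma^2\le(Km+2)p$, and so $\mathbb P[\Sigma>0]\ge p/(Km+2)$. If $\Sigma>0$, then by (5) the index contains a hit that the query visits, unless it has already returned an answer. Including the choices of the plan and the pivot, one copy succeeds with probability at least
$$\frac{8^{-K}\,16^{-K}}{(Km+2)H}=H^{-O(1)}.\qquad∎$$

Theorem 1 allows $1-t$ to be small, so it also sharpens the Euclidean results of [4, 6].

**Corollary 1.** *Fix $\gamma>1$ and $\rho_q,\rho_u>0$ with $\gamma^2\sqrt{\rho_q}+(\gamma^2-1)\sqrt{\rho_u}=\sqrt{2\gamma^2-1}$. Then $\gamma$-approximate near neighbor search in $\mathbb R^d$ can be solved with expected space $(n^{1+\rho_u}+d)\log^{O(1)}n$ beyond the dataset, and expected query time $(n^{\rho_q}+d)\log^{O(1)}n$. The constants depend on $\gamma,\rho_q,\rho_u$.*

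The reduction is given in Appendix B.

## 4 Dyadic Norm-range Partition

We now use Conformal-LSF as the meta algorithm for MIPS.

### 4.1 The Dyadic Partition Technique

Let $M=M_1\ge\dots\ge M_n$ be the norms, and let $P$ be a space budget. For each rank $k$ with $M_k\ge S$, put
$$\alpha_k=\frac{(1-c)S}{M_k-cS}.$$
Writing $z_+=\max\{z,0\}$, define
$$T(P)=\max_{k:\,M_k\ge S}\ \exp\left[\Big(\sqrt{(1-\alpha_k^2)\ln k}-\alpha_k\sqrt{\ln(P/k)}\Big)_+^2\right].\tag{6}$$

For index building, take each $k\in\{1,2,4,\dots\}$ with $k\le n$ and $M_k\ge S$. Let $\mathcal S_k$ hold the items with ranks in $[k,2k)$. Apply (2) to $\mathcal S_k$ with $M_k$ in place of $M$, and build Conformal-LSF with space budget $P$. For query processing, search all these indexes and return any answer found.

**Theorem 2.** *Let $\theta\le c\le1-\theta$, $\ \theta M\le S\le M$ and $n^{1+\theta}\le P\le n^{1/\theta}$. On every dataset, dyadic norm-range partition solves $(S,c)$-MIPS with expected size and building time $dP\log^{O(1)}n$. The expected time of every query is*
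$$d\cdot\max\{T(P),n^\theta\}\cdot\log^{O(1)}n .$$

*Proof.* An item with inner product at least $S$ has norm at least $S$, so it lies in one of the $O(\log n)$ indexed sub-datasets. It suffices to treat one $\mathcal S_k$.

The transformed problem has at most $k$ items, threshold $t=cS/M_k\le1-\theta$, and parameter $\alpha_k\ge\theta^2$. Lowering $s$ if necessary, we work with $\alpha=\min\{\alpha_k,\sqrt{1-\theta}\}$. Put
$$y_q=\ln\max\{T(P),n^\theta\},\qquad y_u=\ln\frac Pk,\qquad H_0=\frac{(\sqrt{y_q}+\alpha\sqrt{y_u})^2}{1-\alpha^2}.$$
All three quantities are $\Theta(\ln n)$. We claim that $H_0\ge\ln k$. If $\alpha=\alpha_k$, this follows from (6). Otherwise, $H_0\ge y_q/\theta\ge\ln n$.

The exponents $\rho_q=y_q/H_0$ and $\rho_u=y_u/H_0$ satisfy (3) and are bounded below by a positive constant. Thus (4) holds for $H=H_0+\ln(1/\theta)+2$, with a smaller constant in place of $\theta$. Since $e^{\rho_qH}=O(e^{y_q})$ and $ke^{\rho_uH}=O(P)$, Theorem 1 completes the proof. ∎

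To compare with earlier bounds, take $P=n^{1+\max\{\theta,\rho(M)\}}$. Then $P/k\ge k^{\rho(M_k)}$. Since $\rho(M_k)=(1-\alpha_k)/(1+\alpha_k)$, formula (6) gives
$$T(P)\le T_0:=\max_{k:\,M_k\ge S}k^{\rho(M_k)}\le n^{\rho(M)} .$$

Now consider the partition of [21] into any number $w$ of equal parts. The first $\lceil kw/n\rceil$ parts have maximum norm at least $M_k$. With Cross-LSH, the cost expression of [21] is therefore at least
$$\lceil kw/n\rceil\,(n/w)^{\rho_{\rm CP}(M_k)}\ge k^{\rho_{\rm CP}(M_k)} .$$
For $S<r\le M$,
$$\frac{\rho_{\rm CP}(r)}{\rho(r)}=1+\frac{2c(1-c)S^2}{(r+S)(r-cS)}\ge1+c(1-c)\frac{S^2}{M^2}.$$
So that expression is at least $T_0^{\,1+c(1-c)S^2/M^2}$, for every dataset and every $w$.

As an example, take a Gaussian-type tail $M_k=M\sqrt{1-\log_nk}$, with $S=M/2$ and $c=1/2$. Data-dependent hashing gives $n^{1/2+o(1)}$. The expression of [21] is at least $w+(n/w)^{5/9}\ge n^{5/14}$. The exponent of $T_0$ is at most $\max_{1/2\le z\le1}(1-z^2)(1-\frac1{2z})<0.148$.

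Using the index of [4] inside the dyadic partition would give Theorem 2 with $n^{o(1)}$ in place of $\log^{O(1)}n$. Thus the partition is responsible for the dependence on the norms, and Conformal-LSF for the polylogarithmic overhead.

### 4.2 Practical Considerations

A node stores only two vectors and one item identifier, since the lists can be erased after building. However, the power of the logarithm in our proof is very large, and it grows as $\theta$ decreases. The endpoints $\rho_q=0$ and $\rho_u=0$ are not covered. We have not analyzed rounding errors or run experiments.

## 5 A Matching Lower Bound

A *filter tree with $w$-bit filters* uses a family $\mathcal A$ of at most $2^w$ sets of queries. The family may depend on the norms and on a random seed. After seeing the dataset, the builder chooses any binary tree, a set $A_o\in\mathcal A$ for each node $o$, and one item for each leaf. The set of the root contains all queries, and the set of a child is contained in that of its parent. A query *reaches* $o$ if it lies in $A_o$. It pays for every node it reaches, and may return only an item from a reached leaf.

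Data-independent hash tables with polylogarithmic key length, including multi-probe and norm-range versions, fit this model up to polylogarithmic factors: arrange the buckets in a binary trie. Conformal-LSF, implemented with numbers of polylogarithmic length, fits with $w=d\log^{O(1)}n$. Indeed, the queries that can reach a node are determined by the plan and the vectors on its path. Function inversion [16] is outside the model.

**Theorem 3.** *Let $M_1\ge\dots\ge M_n$ be any norms, let $S,c,P$ be as in Theorem 2, and let $w\ge\ln n$ be an integer. There is a dimension $d=O(\log^3n)$ for which the following holds. If a randomized filter tree with $w$-bit filters and at most $P$ nodes solves $(S,c)$-MIPS on all datasets with these norms, then on some such dataset some query has expected cost*
$$\Omega\Big(\frac{T(P)}{w\log n}\Big).$$

The random instance and the use of hypercontractivity follow [4]. The restriction on description length follows [7].

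*Proof.* Let $k$ attain the maximum in (6), and write
$$F(\alpha,y)=\big(\sqrt{(1-\alpha^2)\ln k}-\alpha\sqrt y\big)_+^2 .$$
For $y=\Theta(\ln n)$, differentiation shows that $F$ is $O(\ln n)$-Lipschitz in $\alpha\in[0,1]$ and $O(1)$-Lipschitz in $y$. Put
$$\zeta=1/\ln n,\qquad \alpha=\min\{1,\ \alpha_k+(1+2/\theta)\zeta\},\qquad y=\ln(16P/k).$$
Then $F(\alpha,y)\ge\ln T(P)-O(1)$. Every query costs at least $1$, so we may assume that $T(P)$ exceeds a large multiple of $w\ln n$. Hence $n$ is large, $F(\alpha,y)>0$, $\alpha<1$ and $k\ge T(P)\ge64w$.

*The instance.* Let $d'=\lceil6\ln^3n\rceil$. Draw $z_1,\dots,z_k$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. Let $e_1,e_2$ be two further orthonormal directions, and let $t'=cS/M_k-2\zeta>0$. Define
$$q(z)=\sqrt{t'}\,e_1+\sqrt{1-t'}\,z,\qquad x_i=M_k\,q(z_i)+\sqrt{M_i^2-M_k^2}\,e_2\quad(i\le k),$$
and $x_i=M_ie_2$ for $i>k$. These items have the required norms.

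A *planted query* is $q(z)$, where $z$ is obtained from a uniformly chosen target $z_i$ by flipping each sign independently with probability $(1-\alpha)/2$. By Hoeffding's inequality, with probability $1-o(1)$ we have $z^\top z_i\ge\alpha-\zeta$ and $z^\top z_{i'}\le\zeta$ for all $i'\ne i$. In that event, $x_i$ has inner product at least $S$ with the query and is the only valid answer.

The target is therefore returned with probability at least $0.6$. So, with probability at least $0.2$ over the data and the tree, a planted query reaches a leaf holding its target with probability at least $1/2$.

For $A\in\mathcal A$, let $p_A(z')$ be the probability that a query planted at $z'$ lies in $A$. Let $\lambda$ range over $1,\frac12,\frac14,\dots,\lambda_0$, where $k/(16P)<\lambda_0\le k/(8P)$. There are $O(\log n)$ such values. A set of measure at most $1/k$ contains $2w$ of the $z_i$ with probability at most $1/(2w)!$. A union bound shows that, with probability $1-o(1)$, for all $A$ and $\lambda$,
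$$\#\{i:p_A(z_i)\ge\lambda\}\ge2w\ \Longrightarrow\ \mathbb P_{z'}[p_A(z')\ge\lambda]>1/k.\tag{7}$$
Fix an outcome with both properties. Such outcomes have probability at least $0.1$.

*Many nodes are crowded.* Order the leaves. The *mass* of a leaf holding $x_i$, $i\le k$, is the probability that it is the first leaf holding $x_i$ reached by a query planted at $z_i$. The total mass is at least $k/2$. Let $m_o(i)$ be the mass of the leaves below $o$ that hold $x_i$. Then $m_o(i)\le p_{A_o}(z_i)\le1$.

Call $o$ *$\lambda$-crowded* if $m_o(i)\ge\lambda$ for at least $2w$ values of $i$. Let $n_\lambda$ be the number of such nodes. Ancestors of crowded nodes are crowded, and leaves are not.

Leaves of mass below $\lambda_0$ carry total mass at most $k/8$. Take any other leaf, holding $x_i$. Let $o_\lambda$ be the highest node on its path that is not $\lambda$-crowded. Choose the largest $\lambda$ with $m_{o_\lambda}(i)\ge\lambda$; the value $\lambda_0$ qualifies. Then $m_{o_\lambda}(i)<2\lambda$. This is clear for $\lambda=1$, and otherwise it holds because $o_\lambda$ is at or below $o_{2\lambda}$.

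Charge the leaf to $(\lambda,o_\lambda,i)$. Each triple receives mass less than $2\lambda$. For a given $\lambda$, there are at most $2n_\lambda+1$ choices of the node, each with fewer than $2w$ choices of $i$. Therefore
$$\frac{3k}8\le\sum_\lambda4w\lambda(2n_\lambda+1)\le8w+8w\sum_\lambda\lambda n_\lambda .$$
As $k\ge64w$, some $\lambda$ has $n_\lambda=\Omega\big(k/(\lambda w\log n)\big)$.

*Crowded nodes are often reached.* Let $A$ be the set of a $\lambda$-crowded node, and let $a$ be the probability that $q(z)\in A$ for uniform $z$. The hypercontractive inequality on the cube [18] states that the noise operator with correlation $\alpha$ has norm $1$ from $L^{1+\alpha^2\eta}$ to $L^{1+\eta}$, for every $\eta>0$. Together with (7), it gives
$$\lambda\,k^{-1/(1+\eta)}\le\|p_A\|_{1+\eta}\le a^{1/(1+\alpha^2\eta)} .$$
Since $\ln(1/\lambda)\le y$,
$$\ln\frac{ka}\lambda\ge\frac{(1-\alpha^2)\eta}{1+\eta}\ln k-\alpha^2\eta\,y .$$
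Choose $1+\eta=\sqrt{(1-\alpha^2)\ln k}\,/(\alpha\sqrt y)$, which exceeds $1$ because $F(\alpha,y)>0$. The right side then equals $F(\alpha,y)$.

Summing over the crowded nodes, the query $q(z)$ with uniform $z$ has expected cost $\Omega(T(P)/(w\log n))$. Averaging over the outcomes gives a fixed dataset and query with this expected cost. ∎

By the Lipschitz bound in $y$, a polylogarithmic change in $P$ changes $T(P)$ by only a polylogarithmic factor. So for polylogarithmic $w$ and $T(P)\ge n^\theta$, Theorems 2 and 3 agree up to polylogarithmic factors.

## 6 Conclusion

We showed that renormalizing by a Möbius transformation after each small Gaussian step attains the optimal data-dependent hashing trade-off with polylogarithmic overhead. With a dyadic norm-range partition, this gives query complexity (6) for MIPS on any list of norms. Filter trees with short descriptions cannot improve on it by more than a polylogarithmic factor. The endpoints of the trade-off and the best power of the logarithm remain open.

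# Supplementary Material

## A Proof of Lemma 3

We first let the walk choose its plan stage by stage, and fix one plan at the end. Along the walk, write $N$ for the current $N_i$, and put
$$\Phi=\ln W(x^\star),\qquad r=G-\Phi,\qquad A=Y-\ln f,\qquad B=Y-\ln g(x^\star).$$
These are computed before the test that may drop $x^\star$. Let $r_j$ be the value of $r$ at the start of stage $j$, so that $r_1=G$.

The idea is that $W(x^\star)$ grows while $\Psi$ stays bounded, which forces a hit. Meanwhile $A$ and $B$ grow at most about $\rho_q$ and $\rho_u$ times as fast as $\Phi$. The signs in the plan absorb the fluctuations.

**Nodes that are not hits.** Suppose a node contains $x^\star$ and is not a hit. Then $1-q^\top\mu>(1-t)(1-1/H)$. For unit $z$, we have $2(1-\mu^\top z)=\sum_x\pi(x)\|z-x\|^2$. So the triangle inequality in $L^2(\pi)$ gives
$$\sqrt{1-\mu^\top x^\star}\ge\sqrt{1-t}\,\Big(\sqrt{1-1/H}-\sqrt{1-\alpha}\Big)\ge\frac\theta4\sqrt{1-t}.$$
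Since $\Psi^2=Z\sum_xW(x)(1-\mu^\top x)$ and $Z\ge W(x^\star)$,
$$\Psi\ge\frac\theta4\sqrt{1-t}\;W(x^\star).\tag{8}$$
In particular, $V>0$.

Put $\hat x=\phi(x^\star)$, $\hat q=\phi(q)$ and $\ell=\ell(x^\star)$. By Lemma 1(a), $1-\hat q^\top\hat x\le(1-\alpha)\ell H/(H-1)$. Hence
$$\hat q^\top\hat x=\alpha-(1-\alpha)(\ell-1)+\sigma,\qquad\text{where }-4/H\le\sigma\le2.\tag{9}$$

**One step.** From such a node in stage $j$, the walk uses the drift
$$b=u_j\hat x+v_j\hat q .$$
Write $h=h_j$ and $\omega=hb+\omega'$. Put $\xi=\hat x^\top\omega'$ and $\eta=\hat q^\top\omega'$. Given the past, each of $\xi,\eta$ has law $\mathcal N(0,h)$. Let
$$\chi=\frac12+\frac{\alpha(\ell-1)}{1+\alpha}\in\Big[\frac\theta4,\,1\Big].$$
We write $\mathrm d$ for the change in one step. From (9), $u_j+\alpha v_j=1$ and the definition of $\kappa_j$,
$$\mathrm d\Phi=\xi+h(\chi+v_j\sigma).\tag{10}$$

Next, $b-a_j\hat q=u_j(\hat x-\alpha\hat q)$ and $b-\hat x=v_j(\hat q-\alpha\hat x)$. By (9), both vectors in parentheses have squared norm $2(\beta\chi-\alpha\sigma)$. Completing the square gives
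$$\mathrm dA=u_j(\xi-\alpha\eta)+hu_j^2(\beta\chi-\alpha\sigma),\qquad \mathrm dB=v_j(\eta-\alpha\xi)+hv_j^2(\beta\chi-\alpha\sigma).$$
Eliminate $h\chi$ by (10), and use $a_j=\alpha+\beta v_j$ and $1-\beta u_j=\alpha a_j$. With $\mathrm dD=\eta-a_j\xi$, we get
$$\mathrm dA=\beta u_j^2\,\mathrm d\Phi-\alpha u_j\,\mathrm dD-hu_j^2a_j\sigma,\qquad \mathrm dB=\beta v_j^2\,\mathrm d\Phi+v_j\,\mathrm dD-hv_j^2a_j\sigma .$$

Define $J$ and $I$, both starting at $0$, by
$$\mathrm dJ=2\beta\delta_j\,\mathrm d\Phi+\mathrm dD,\qquad \mathrm dI=\beta\delta_j^2\,\mathrm d\Phi+\delta_j\,\mathrm dD .$$
Substituting $u_j=u-\alpha\delta_j$ and $v_j=v+\delta_j$ yields
$$\begin{aligned}\mathrm dA&=\rho_q\,\mathrm d\Phi-\alpha u\,\mathrm dJ+\alpha^2\,\mathrm dI-hu_j^2a_j\sigma,\\ \mathrm dB&=\rho_u\,\mathrm d\Phi+v\,\mathrm dJ+\mathrm dI-hv_j^2a_j\sigma .\end{aligned}\tag{11}$$

**The walk.** Put $E=\ln N-Y-\theta r/4$, which starts at $0$. At the start of stage $j$, the walk chooses:

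- $\tau_j$ so that $\varepsilon r_j\le\tau_j<2\varepsilon r_j$;
- the sign of $\delta_j$ opposite to that of $J$;
- the sign of $\lambda_j$ opposite to that of $E$.

Zero counts as positive. We check below that the choice of $\tau_j$ is allowed in a plan.

The walk *fails* at a node of stage $j$ if either of the following happens there:

- the sum of $\xi$ or of $\eta$ since the start of the stage exceeds $3\sqrt{\tau_j}$ in absolute value;
- $\Psi$ exceeds $8$ times its value at the start of the stage.

The walk stops when it fails, loses $x^\star$, reaches a hit, or completes stage $K$.

Until it fails, $\Psi\le8^K|X|$. So (8), (4) and the definition of $G$ give
$$r\ge r_0\quad\text{at every non-hit node containing }x^\star\text{ that is reached without failure.}\tag{12}$$
Every stage that starts thus has $\tau_j\ge\varepsilon r_0$. We will take $r_0>1$ so large that this implies
$$\tau_j\ge1,\qquad |\delta_j|\le\theta/32,\qquad 3\sqrt{\tau_j}\le\theta\tau_j/16.\tag{13}$$

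**Estimates within a stage.** We have $0<u\le1$ and $0<v\le1/\theta$. Under (13), the quantities $u_j,v_j,a_j,\kappa_j,\|b\|$ are therefore bounded in terms of $\theta$ alone. Moreover $a_j>0$ and $v_j\ge-\theta/32$. By (9), $\chi+v_j\sigma\ge\theta/8$ for large $H$.

Let $\Delta$ denote the change since the start of the stage. There is a constant $C=C(\theta)\ge1$ such that, until failure,
$$|\Delta\Phi|\le C\tau_j,\qquad|\Delta Y|\le C\tau_j,\qquad|\Delta D|\le C\sqrt{\tau_j}.\tag{14}$$
If the stage is completed without failure, then (10) and (13) give
$$\Delta\Phi\ge\theta\tau_j/16.\tag{15}$$

For the potential, apply Lemma 1(c), noting that dropping an item only lowers its multiplier. Taking the Gaussian expectation,
$$\mathbb E[\Psi'\mid\text{past}]\le\Psi\sum_x\nu(x)\exp\Big(h\big[\phi(x)^\top b+\kappa_j(\ell(x)-1)\big]\Big).$$
The bracket is bounded, and it has $\nu$-mean zero by Lemma 1(b). Since $h\le1$, enlarging $C$ gives
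$$\mathbb E[\Psi'\mid\text{past}]\le e^{Ch^2}\Psi.\tag{16}$$

The constant $C$ does not depend on $\Lambda,\varepsilon,r_0,C_2$. We now set
$$\Lambda=16C/\theta^2,\qquad C_1=3\Lambda C,\qquad \varepsilon=\theta/(48CC_1),$$
and then choose $r_0$ so that (13) holds.

**Probability of failure.** Condition on the start of a stage. By Kolmogorov's inequality, each of the two stopped sums causes failure with probability at most $1/9$.

We also have $e^{Cmh^2}\le e^{C\varepsilon^2}\le2$. By (16) and the maximal inequality for nonnegative supermartingales, $\Psi$ causes failure with probability at most $1/4$.

The total is less than $1/2$. Hence the walk never fails with probability at least $2^{-K}$. From now on we assume that it does not fail.

**Control of $r$, $E$ and $J$.** By (14), throughout stage $j$,
$$|r-r_j|\le2C\varepsilon r_j\le\frac{r_j}{4C_1}.\tag{17}$$
By (15), a completed stage has
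$$r_{j+1}\le(1-\theta\varepsilon/16)\,r_j.\tag{18}$$
In particular $r_j/2\le r_{j+1}\le r_j$. So one of $\tau_j$ and $\tau_j/2$ is a valid choice of $\tau_{j+1}$.

Put $y_j=\varepsilon r_j$. Over a completed stage,
$$\Delta E=\lambda_j\tau_j-\Delta Y+\frac\theta4\Delta\Phi,\qquad \Delta J=2\beta\delta_j\Delta\Phi+\Delta D .$$
By (14), (15), $\beta\ge\theta$ and the choice of $\Lambda$, these changes have the signs of $\lambda_j$ and $\delta_j$ respectively, and
$$y_j\le|\Delta E|\le2C_1y_j,\qquad \sqrt{y_j}\le|\Delta J|\le2C_1\sqrt{y_j}.$$
The upper bounds also hold partway through a stage.

We claim that $|E|\le4C_1y_j$ at the start of stage $j$. This holds for $j=1$. Since $\Delta E$ has the sign opposite to $E$, the value at the start of the next stage has absolute value at most
$$\max\{(4C_1-1)y_j,\ 2C_1y_j\}\le4C_1y_{j+1},$$
by (17). The same induction, with $\sqrt{y_j}$ in place of $y_j$, gives $|J|\le4C_1\sqrt{y_j}$ at the start of stage $j$.

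Throughout stage $j$, we therefore have $|E|\le6C_1\varepsilon r_j\le\theta r/4$ and $|J|\le6C_1\sqrt{\varepsilon r_j}$. Thus, at every node of the walk,
$$0\le\ln N-Y\le\frac{\theta r}2,\qquad |J|=O(\sqrt r).\tag{19}$$

**Verification of (5).** The condition $e^Y\le N$ is part of (19).

By (14), $I$ changes by $O(1)$ in each complete or partial stage. Since $a_j>0$, $\sigma\ge-4/H$ and $\tau_j\le2H$, the last terms in (11) add at most $O(1)$ per stage. Summing (11) gives
$$A\le\rho_q(G-r)+O(\sqrt r)+O(K).$$
Using (19) and $\rho_q\ge\theta$,
$$\ln\frac Nf=(\ln N-Y)+A\le\rho_qG-\frac{\theta r}2+O(\sqrt r)+O(K)\le\rho_qG+O(K).$$
In the same way, $\ln\big(N/g(x^\star)\big)\le\rho_uG+O(K)$.

None of these constants depends on $C_2$. We choose $C_2$ so that both $O(K)$ terms are at most $C_2K$. Then $f\ge N/L_q$ and $g(x^\star)\ge N/L_u$. The estimates at a node use only that $x^\star$ was present at the earlier nodes. By induction, $x^\star$ is never dropped, and (5) holds throughout.

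**Conclusion of the proof.** Suppose the walk completes all $K$ stages without a hit. Then (18) gives $r\le Ge^{-K\theta\varepsilon/16}\le1$, contradicting (12). So with probability at least $2^{-K}$, the walk stops at a hit and satisfies (5).

Extend the choices made by the walk to a full plan by any fixed rule. There are at most $8^K$ plans, so some plan accounts for probability at least $16^{-K}$ of this event. Fix that plan, and let the walk stop whenever its own choice would differ from it. This is the required guided walk. ∎

## B Proof of Corollary 1

Scale the near distance to $1$, and put $\zeta=1/\ln n$. A Gaussian projection to $d'=O(\log^3n)$ dimensions preserves all distances from the query to the items within a factor $1\pm\zeta$, with probability $1-o(1)$ [14].

Impose a randomly shifted grid of side $100d'$. With probability at least $0.9$, the query shares a cell with its near neighbor. The nonempty cells are kept in a search tree, and each is indexed separately.

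Let $R$ be $\ln n$ times the diameter of a cell. Measure $z$ from the center of its cell, and map it to
$$\big[z/R;\ \sqrt{1-\|z\|^2/R^2}\big].$$
For large $n$, this multiplies distances inside a cell by a factor between $1/R$ and $(1+\zeta)/R$. It therefore suffices to solve spherical search with
$$1-s=\frac{(1+\zeta)^4}{2R^2},\qquad 1-t=\frac{\gamma^2(1-\zeta)^2}{2R^2}.$$

Here $\alpha=1-\gamma^{-2}-O(\zeta)$, so (3) holds after changing $\rho_q$ by $O(\zeta)$. Since $R=\log^{O(1)}n$, Theorem 1 applies to every cell with $H=\ln n+O(\ln\ln n)$ and a suitable constant $\theta$. Summing the space over the cells, and repeating the construction a constant number of times, proves the corollary. ∎
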